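# Quantification of De-anonymization Risks under Arbitrary Anonymizers: A Two-Thirds Law for Random-Walk Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published social graph is often judged by how well it preserves the $w$-step random walks of the original. Lee et al. related this utility to de-anonymization when the publisher adds independent edge noise. A publisher, however, may release any graph it likes.

In this paper, we determine how much utility the best anonymizer can keep on a random $d$-regular graph, for each fixed $d\ge3$. Let $w$ be below the mixing time by a constant factor. If the attacker may re-identify at most a fraction $a$ of the users, the optimal utility is of order $a^{2/3}$, up to an error exponentially small in $w$. A weighted graph attains this order, and a simple graph attains it within a factor $O(w^2)$.

Furthermore, we show that the trade-off ends at the mixing time. For long walks below it, utility close to 1 forces the re-identification of almost all users. Above it, utility close to 1 is compatible with perfect anonymity.

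## 1 INTRODUCTION

Removing names from a social graph does not protect its users, since an attacker can match the released structure against a graph that it already knows (Narayanan and Shmatikov, 2009). Publishers therefore alter the structure as well. Sybil defenses and recommendation systems run random walks on the released graph, so the alteration should leave these walks roughly intact (Mittal et al., 2013).

Lee et al. (2017) formalized this requirement as the *global structure utility*, which compares the $w$-th powers of the two transition matrices. They gave conditions on this utility for successful de-anonymization, and advised publishers to stay outside the resulting region.

However, their analysis concerns one mechanism, independent insertion and deletion of edges. A graph can reproduce much of the $w$-step walk without sharing the original edges. Is it the utility itself that exposes the users, whatever the mechanism? If so, how many users does a given utility expose? We answer both questions for random regular graphs, and make the following contributions:

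- We prove that, below the mixing time, every anonymizer with utility $u$ exposes a fraction $\Omega(u^{3/2})$ of the users, and also a fraction $1-O(1-u)$. Both bounds hold up to an error $e^{-\Omega(w)}$.
- We construct anonymizers that match these bounds. At small accuracy $a$, they keep utility of order $a^{2/3}$, whereas revealing the users with probability $a$ guarantees only utility $a$.
- We prove a rigidity property of random regular graphs at every distance $\ell\le(1-\eta)\log_{d-1}n$. For any permutation of the vertices, the pairs that remain at distance $\ell$ keep nearly the same connecting path, apart from a fraction $e^{-\Omega(\ell)}$ of all pairs at that distance.

## 2 RELATED WORK

### 2.1 Anonymization Techniques

Hay et al. (2007) delete and insert random edges. Zou et al. (2009) make the released graph $k$-automorphic. Mittal et al. (2013) introduced the random-walk utility and related it to the privacy of *links* for arbitrary perturbations. Their nodes are labelled, so re-identification does not arise.

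### 2.2 Theoretical Work on De-anonymization

Thresholds for aligning correlated random graphs are known for exact and partial recovery (Cullina and Kiyavash, 2017; Ganassali et al., 2021). Ameen and Hajek (2023) allow corrupted nodes. Li et al. (2026) compare the anonymization time of Markovian edge noise with the mixing time of that noise. These works restrict how the released graph is produced. We restrict only its utility, and our mixing time is that of the walk on the social graph.

### 2.3 Rigidity of Random Regular Graphs

Random regular graphs are asymmetric (Kim et al., 2002). For large constant degree, every permutation changes a number of edges proportional to the number of vertices that it moves (Goldreich and Wigderson, 2021). Two independent random regular graphs can share $(1+o(1))n$ edges and no more (D'Ascenzo and Michielan, 2026). These results concern distance 1.

At larger distances, metric Poincaré inequalities bound the average distortion of embeddings up to constant factors (Mendel and Naor, 2015; Altschuler et al., 2025). We need to control permutations that preserve only a small fraction of the distances. To our knowledge, neither this rigidity property nor the resulting trade-off was known.

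Two ingredients have precedents. Restricting a map to a sparse set of vertices before a union bound is also central to Altschuler et al. (2025). Our Lemma 4 transfers a counting inequality for trees (Naor and Tao, 2010, Lemma 5.1) to $G$. It uses a random rounding in the spirit of the treatment of sparse graphs by Mendel and Naor (2015).

## 3 SYSTEM MODEL

Fix $d\ge3$ and put $q=d-1$. The underlying graph $G$ is a uniformly random simple $d$-regular graph on a set $V$ of $n$ users, with transition matrix $T$. "With high probability" refers to the choice of $G$, as $n\to\infty$ with $dn$ even. The mixing time of $G$ is asymptotic to
$$t_*=\frac{d}{d-2}\log_q n .$$

An *anonymizer* is a random pair $(G_a,\pi)$ whose law may depend on $G$ in any way. The published graph $G_a$ lives on a set $X$ of $n$ pseudonyms, and the secret bijection $\pi:X\to V$ says who is who. We allow $G_a$ to have nonnegative edge weights and loops, and call the anonymizer *simple* if $G_a$ is always a simple graph. Its transition matrix is $T_a$, where a walk at an isolated vertex stays put.

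### 3.1 Attack Model

As in the worst case considered by Lee et al. (2017), the attacker knows $G$ exactly. It sees $G_a$, has no seeds, and outputs a map $\varphi:X\to V$. Its computation is unrestricted. The *accuracy* $a$ of an anonymizer is the largest expected fraction of $x$ with $\varphi(x)=\pi(x)$, over all attacks. Thus
$$a=\mathbb E\,\frac1n\sum_{x\in X}\max_{v\in V}\Pr(\pi x=v\mid G_a).$$

## 4 THEORETICAL ANALYSIS

In this section, we first bound the utility of every anonymizer, and then show that the bound is attained. All proofs not given here are in the Appendix.

**Definition 1** (Lee et al., 2017). Put $P=T^w$ and $Q=T_a^w$. The global structure utility is
$$U=1-\frac1{2n}\sum_{x,y}|Q(x,y)-P(\pi x,\pi y)|=\frac1n\sum_{x,y}\min\{Q(x,y),P(\pi x,\pi y)\}.$$
The utility of an anonymizer is $u=\mathbb E\,U$.

### 4.1 Utility Forces De-anonymization

**Theorem 1.** *Fix $d\ge3$ and $0<\varepsilon<1$. There are constants $C,c>0$ such that the following holds with high probability. For every $1\le w\le(1-\varepsilon)t_*$, every anonymizer satisfies*
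$$u\le Ca^{2/3}+Ce^{-cw},\tag{1}$$
$$1-a\le96(1-u)+Ce^{-cw}.\tag{2}$$

The proof uses only that $Q$ is a stochastic matrix. The theorem therefore also covers a publisher who releases a directed graph, or a table of walk probabilities.

An error term of this form is necessary. With high probability $G$ has a Hamilton cycle (Robinson and Wormald, 1994). Publishing that cycle, with $\pi$ a uniform rotation, gives $a=1/n$ and $U\ge(2/d)^w$.

The attacker does not need to know the mechanism. It is enough to know the utility that the publisher promises.

**Corollary 1.** *In the setting of Theorem 1, fix $u_0$. There is a randomized attack, depending only on $G,G_a,w,u_0$, whose expected accuracy is at least*
$$\max\Big\{\big(u_0/C-e^{-cw}\big)_+^{3/2},\ 1-96(1-u_0)-Ce^{-cw}\Big\}$$
*against every $\pi$ with $U\ge u_0$.*

*Proof.* Fix $G_a$. Every distribution on the bijections with $U\ge u_0$ is an anonymizer. By Theorem 1, some guess achieves the stated accuracy against it. Apply the minimax theorem to this finite game. ∎

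### 4.2 Optimal Anonymizers

**Theorem 2.** *Fix $d\ge3$ and $0<\varepsilon<1$. There are constants $c',w_0>0$ such that the following holds with high probability, for all $w_0\le w\le(1-\varepsilon)t_*$ and $e^{-c'w}\le a\le1$.*

*(a) Some anonymizer has accuracy at most $a$, and $U\ge c'a^{2/3}$ in every outcome.*

*(b) Some simple anonymizer has accuracy at most $a$ and utility $u\ge c'w^{-2}a^{2/3}$.*

The construction explains the exponent. We label the edges of $G$ by the generators of a group and displace every user along one secret word of length $3i$. The attacker must guess the entire word, so its accuracy is about $q^{-3i}$. The published graph hedges only over the first $2i$ letters, at a cost of $q^{-2i}$ in utility. Ignorance of the last $i$ letters is absorbed at the two ends of the walk.

Inequality (2) is also sharp up to its constant. Publish $G$ itself, with $\pi$ the identity with probability $a-1/n$ and uniformly random otherwise. The accuracy is at most $a$, and $u\ge a-1/n$.

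### 4.3 Walks Beyond the Mixing Time

**Proposition 1.** *With high probability, for all $w\ge(1+\varepsilon)t_*$, some simple anonymizer has $a=1/n$ and $U=1-o(1)$.*

*Proof.* Lubetzky and Sly (2010) proved that, with high probability, all rows of $T^w$ are then within $o(1)$ of uniform in total variation. Publish $G$ with a uniformly random $\pi$. ∎

## 5 PRIVACY AND UTILITY TRADE-OFF

Table 1 collects the results. Here $\gamma=\min\{c,c'\}$, and $C'$ is a large constant. The first three rows assume $w_0\le w\le(1-\varepsilon)t_*$.

*Table 1: Best utility when the accuracy is at most $a$.*

| Regime | All anonymizers | Simple anonymizers |
|---|---|---|
| $a\ge e^{-\gamma w}$ | $\Theta(a^{2/3})$ | between $\Omega(w^{-2}a^{2/3})$ and $O(a^{2/3})$ |
| $1/2\le a\le1-C'e^{-cw}$ | $1-\Theta(1-a)$ | $1-\Theta(1-a)$ |
| $a=1/n$ | $e^{-\Theta(w)}$ | $e^{-\Theta(w)}$ |
| $w\ge(1+\varepsilon)t_*$, $a=1/n$ | $1-o(1)$ | $1-o(1)$ |

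Taking $a=e^{-\gamma w}$ and $w\to\infty$ shows that the best simple anonymizer has utility $a^{2/3+o(1)}$. The exponent is therefore optimal for simple graphs too.

## 6 DISCUSSION

**Longer walks help only once they have mixed.** One might expect privacy to get gradually cheaper as $w$ grows. On these graphs, the order of the trade-off stays the same up to $(1-\varepsilon)t_*$. Privacy becomes free only when the walk has forgotten its starting point.

**Limits of the analysis.** The attack is not claimed to be efficient, and it uses an exact auxiliary graph. We do not treat irregular graphs or the window around $t_*$. For simple anonymizers, we do not know whether the factor $w^{-2}$ can be removed.

## 7 CONCLUSION

We quantified the risk that random-walk utility creates by itself, with no assumption on the anonymizer. On random regular graphs below the mixing time, utility $u$ costs accuracy of order $u^{3/2}$, and this order is optimal. Noisy auxiliary graphs and efficient attacks are natural next steps.

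## REFERENCES

Altschuler, D. J., Dodos, P., Tikhomirov, K., and Tyros, K. (2025). Metric Poincaré inequalities for graphs. arXiv:2509.25489.

Ameen, T. and Hajek, B. (2023). Robust graph matching when nodes are corrupt. arXiv:2310.18543.

Cullina, D. and Kiyavash, N. (2017). Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

D'Ascenzo, A. and Michielan, R. (2026). Maximum edge overlap between independent random regular graphs. arXiv:2610.41735.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*

Ganassali, L., Massoulié, L., and Lelarge, M. (2021). Impossibility of partial recovery in the graph alignment problem. In *COLT*.

Goldreich, O. and Wigderson, A. (2021). Robustly self-ordered graphs: constructions and applications to property testing. arXiv:2112.00673.

Hay, M., Miklau, G., Jensen, D., Weis, P., and Srivastava, S. (2007). Anonymizing social networks. Technical report, UMass Amherst.

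Kim, J. H., Sudakov, B., and Vu, V. H. (2002). On the asymmetry of random regular graphs and random graphs. *Random Structures & Algorithms*.

Lee, W.-H., Liu, C., Ji, S., Mittal, P., and Lee, R. (2017). Quantification of de-anonymization risks in social networks. arXiv:1703.04873.

Li, Z., Levin, K. D., Zhao, Z., and Lyzinski, V. (2026). Matching and mixing: matchability of graphs under Markovian error. arXiv:2601.20020.

Lubetzky, E. and Sly, A. (2010). Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*

Mendel, M. and Naor, A. (2015). Expanders with respect to Hadamard spaces and random graphs. *Duke Math. J.*

Mittal, P., Papamanthou, C., and Song, D. (2013). Preserving link privacy in social network based systems. In *NDSS*.

Naor, A. and Tao, T. (2010). Random martingales and localization of maximal inequalities. *J. Funct. Anal.*

Narayanan, A. and Shmatikov, V. (2009). De-anonymizing social networks. In *IEEE S&P*.

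Robinson, R. W. and Wormald, N. C. (1994). Almost all regular graphs are Hamiltonian. *Random Structures & Algorithms*.

Zou, L., Chen, L., and Özsu, M. T. (2009). K-automorphism: a general framework for privacy preserving network publication. *Proc. VLDB Endowment*.

## APPENDIX

Throughout, $w\le(1-\varepsilon)t_*$. The positive constants $C,c$ depend only on $d,\varepsilon$ and may change from line to line. Since $w=O(\log n)$, any fixed negative power of $n$ can be absorbed into $Ce^{-cw}$.

### A.1 Structure of the Underlying Graph

Put $\eta=\varepsilon/2$ and $L=\lfloor(1-\eta)\log_qn\rfloor$. Let $S_0=1$ and $S_k=dq^{k-1}$, so that $q^k\le S_k\le2q^k$. Let $N_k(v,v')$ count the non-backtracking walks of length $k$ from $v$ to $v'$. Each row of $N_k$ sums to $S_k$.

A *path* has no repeated vertex. A path $p$ of length at most $L$ is *regular* if every path of length at most $L$ between two vertices of $p$ is a subpath of $p$. Let $D_\ell$ be the set of ordered pairs joined by a regular path of length $\ell$. That path is unique, and the sets $D_\ell$ are disjoint.

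We use the configuration model, in which $dn$ half-edges are paired uniformly. The result is simple with probability bounded away from zero, and is then uniform. It thus suffices to prove high-probability statements there. A non-backtracking walk from a given vertex is specified by its *ports*, the successive choices of outgoing half-edge.

**Lemma 1.** *There is a constant $\kappa$ such that, with high probability:*

*(a) $|D_\ell|\ge(1-n^{-\eta/2})nS_\ell$ for $1\le\ell\le L$.*

*(b) For all but $\sqrt n$ vertices, the ball of radius $\frac15\log_qn$ is a tree.*

*(c) Every subgraph with $s\le\sqrt n$ vertices has at most $(1+\kappa/\log n)s$ edges.*

*(d) $\|N_\tau-(S_\tau/n)J\|\le Cq^{3\tau/4}$ for all $\tau$, where $J$ is the all-ones matrix and the norm is the operator norm.*

*Proof.* (a) Fix a starting vertex and $\ell$ ports, and expose the walk. It repeats a vertex with probability $O(L^2/n)$. If it is a path but is not regular, it has a detour: a path of length at most $L$, edge-disjoint from it, with both ends on it. There are $O(Lq^L)$ choices for the start and ports of a detour. The last edge of a detour is newly exposed, and lands on the walk with probability $O(L/n)$. So the walk fails to be regular with probability $O(L^2n^{-\eta})$. Apply Markov's inequality and sum over $\ell$.

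(b) Exposing one ball involves $O(n^{1/5})$ half-edges, and closes a cycle with probability $O(n^{-3/5})$. Apply Markov's inequality.

(c) The expected number of subgraphs with $s$ vertices and $s+j$ edges, where $1\le j\le ds$, is at most
$$\binom ns2^{ds}(ds)^{s+j}\Big(\frac2{dn}\Big)^{s+j}\le C_1^sn^{-j/2}$$
for a constant $C_1>1$. Take $\kappa=4\log C_1$. For $j>\kappa s/\log n$, this is at most $n^{-j/4}$. The sum over all such $(s,j)$ tends to zero.

(d) By Friedman (2008), every nontrivial adjacency eigenvalue has $|\lambda|\le2\sqrt q+o(1)\le q^{1/3}+q^{2/3}$. Write $\lambda=z_++z_-$ with $z_+z_-=q$, so that $|z_\pm|\le q^{2/3}$. The three-term recurrence for $N_\tau$ shows that its corresponding eigenvalue is $H_\tau-H_{\tau-2}$. Here $H_\tau=\sum_{j=0}^\tau z_+^jz_-^{\tau-j}$, and $H_\tau=0$ for $\tau<0$. This eigenvalue is at most $2(\tau+1)q^{2\tau/3}$ in absolute value. ∎

Fix $r_0=c_0\log n$, with $c_0$ so small that $q^{r_0}\le n^{1/8}$ and $\kappa c_0\le1/4$. Then

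> any two vertices are joined by at most two paths of length at most $r_0$. (3)

Indeed, three such paths would form a subgraph with $s<(\log n)/\kappa$ vertices and at least $s+1$ edges, contrary to (c).

Let $f(\ell)$ be the probability that the $w$-step walk on the $d$-regular tree ends at a given vertex at distance $\ell$ from its start. Lifting walks to the tree gives $P=\sum_\ell f(\ell)N_\ell$. Put $\zeta=(d-2)/d$, and let $I$ be the set of integers in $[\zeta w/2,L]$. Define $P^\circ=f(\ell)$ on $D_\ell$ for $\ell\in I$, and $P^\circ=0$ elsewhere.

**Lemma 2.** *We have $f(\ell+2)\le\frac56f(\ell)$ for all $\ell\ge0$, and $\sum_{\ell\notin I}S_\ell f(\ell)\le Ce^{-cw}$. Moreover, $P^\circ\le P$ and $\sum(P-P^\circ)\le Cne^{-cw}$.*

*Proof.* The radial function $\Xi(\ell)=(1+\zeta\ell)q^{-\ell/2}$ is an eigenfunction of the walk on the tree, with eigenvalue $\rho=2\sqrt q/d$. Put $g_w=f/(\rho^w\Xi)$. Then $g_{w+1}(0)=g_w(1)$, and $g_{w+1}(\ell)$ is a convex combination of $g_w(\ell-1)$ and $g_w(\ell+1)$ for $\ell\ge1$. By induction, $g_w(\ell+2)\le g_w(\ell)$. Also $\Xi(\ell+2)/\Xi(\ell)\le(1+2\zeta)/q\le5/6$. This proves the first claim.

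The distance from the start is a nearest-neighbor walk on the nonnegative integers, with drift $\zeta$ away from zero. Since $L\ge(1+\eta)\zeta w-1$, the second claim is the standard large deviation bound for that walk. The remaining claims follow from Lemma 1(a). ∎

### A.2 Rigidity at Distance $\ell$

Fix a constant $0<\delta\le1/40$ with $4\delta L\le r_0$. For $\ell\le L$, put $R=\lfloor\delta\ell\rfloor$.

Let $\pi,\pi':X\to V$ be bijections. Call $(x,y)$ *common* if both $(\pi x,\pi y)$ and $(\pi'x,\pi'y)$ lie in $D_\ell$. By regularity, the two connecting paths are disjoint or intersect in a single subpath, the *trunk*. Call a common pair *aligned* if its trunk has at least $\ell-2R$ edges and both paths traverse it in the same direction.

**Lemma 3.** *There is a constant $0<\beta\le1/10$ such that, with high probability, for all $1\le\ell\le L$ and all $\pi,\pi'$, at most $Cnq^{(1-\beta)\ell}$ common pairs are not aligned.*

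*Proof.* Identify $X$ with $V$ through $\pi$, and write $\sigma$ for $\pi'$. We may assume that $\ell$ exceeds a large constant $\ell_0$, by increasing $C$.

If a trunk with at least $\ell-2R$ edges is traversed in opposite directions, then $y$ is within distance $4R$ of $\sigma x$. There are at most $Cnq^{4R}\le Cnq^{\ell/10}$ such pairs. It remains to count the *loose* pairs, whose paths share fewer than $\ell-2R$ edges. Set
$$\beta=\min\{\delta/4,\eta/8\},\quad K=\lceil8/\eta\rceil,\quad p=q^{-(1-2\beta)\ell},\quad m=\lceil2pn\rceil,\quad k=Km .$$
Note that $pn\ge n^\eta$, and that $4k\ell\le n$ when $\ell_0$ is large.

*Step 1: there is no witness.* A *witness* consists of a set $W$ of $m$ vertices, an injection $\sigma:W\to V$, and $k$ distinct unordered pairs $\{x_j,y_j\}\subset W$. It also includes $2k$ paths of length $\ell$, joining $x_j$ to $y_j$ and $\sigma x_j$ to $\sigma y_j$. Each path must have a *private* edge, which lies on none of the other $2k-1$ paths.

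There are at most $n^{2m}$ choices of $(W,\sigma)$, and at most $m^{2k}/k!\le(em)^k$ choices of the pairs. For each path, specify the position of its private edge, and the ports leading from its two ends to the two halves of that edge. This gives at most $C\ell q^\ell$ choices per path.

Follow these ports to expose all the non-private edges. For a witness to occur, the $4k$ half-edges reached must be distinct and unexposed, and must then be paired as prescribed. This has probability at most $(dn-4k\ell)^{-2k}\le n^{-2k}$. Since $mq^{2\ell}/n^2\le3n^{2\beta-\eta}$, a witness exists with probability at most
$$\big(C\ell^2n^{2/K}mq^{2\ell}n^{-2}\big)^k\le\big(C\ell^2n^{-\eta/2}\big)^k .$$
The sum over $\ell\le L$ tends to zero.

*Step 2: many loose pairs give a witness.* Suppose that the set $\mathcal B$ of unordered loose pairs has size at least $nq^{(1-\beta)\ell}$. For $b\in\mathcal B$, mark on each of its two paths an edge that is not on the other, and is not among the first or last $R$ edges. This is possible because $b$ is loose. Say that $b'\ne b$ *spoils* $b$ if a path of $b'$ contains a marked edge of $b$.

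An edge lies on at most $\ell q^\ell$ undirected paths of length $\ell$. So there are at most $4\ell q^\ell|\mathcal B|$ spoiling incidences in total.

Fewer incidences have $b$ and $b'$ sharing a vertex. Fix $b'$, a vertex $x\in b'$, and one of the at most $2\ell$ edges $e$ on the paths of $b'$. Consider the regular paths of length $\ell$ from $x$ that reach $e$ after at least $R$ steps. Once the direction of $e$ is chosen, regularity determines their part up to and including $e$. So there are at most $2q^{\ell-R}$ of them. The same holds from $\sigma x$. Hence at most $16\ell q^{\ell-R}|\mathcal B|$ incidences involve a shared vertex.

Put each vertex in $W$ independently with probability $p$, and call $b$ *sampled* if $b\subset W$. The expected number of sampled pairs spoiled by a sampled pair is at most
$$p^2|\mathcal B|\big(4\ell p^2q^\ell+16\ell pq^{\ell-R}\big)\le\tfrac12p^2|\mathcal B|,$$
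for $\ell_0$ large. So the expected number of the other sampled pairs is at least $\frac12p^2|\mathcal B|\ge\frac12pnq^{\beta\ell}\ge k+1$.

Outcomes with $|W|>m$ contribute at most $n^2e^{-pn/3}\le1$ to this expectation. Some outcome therefore has $|W|\le m$ and at least $k$ sampled pairs that no sampled pair spoils. Keep $k$ of them, and enlarge $W$ to size $m$. The marked edges are private, so this is a witness, contrary to Step 1. ∎

From now on, $G$ is a fixed graph satisfying Lemmas 1 and 3.

### A.3 Counting Under a Random Bijection

Let $\chi_r(v,v')$ be the number of paths of length $r$ from $v$ to $v'$.

**Lemma 4.** *Let $v,v'$ be independent with law $\mu$, where $\max\mu\le\alpha$ and $\alpha\ge n^{-1/8}$. For $0\le r\le r_0$, we have $\mathbb E\,\chi_r(v,v')^2\le C\alpha q^{r/2}$.*

*Proof.* By (3), it suffices to bound $\mathbb E\chi_r$. This is the sum, over all paths of length $r$, of the product of the masses of the two ends. Let $Z$ be the set where $\mu\ge n^{-1/4}$. Paths with an end outside $Z$ contribute at most $2n^{-1/4}S_r\le4\alpha$.

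The paths starting in $Z$ form a subgraph with at most $Cn^{3/8}\le\sqrt n$ vertices. Put $\xi=\kappa/\log n$. By Lemma 1(c), any $j$ of its edges touch at least $j/(1+\xi)$ vertices. By max-flow min-cut, its edge–vertex incidence graph has a fractional matching giving every edge total weight $1/(1+\xi)$. The incidence graph is bipartite, so this is the mean of a random matching.

Orient each matched edge away from its matched vertex. Every vertex then has at most one outgoing edge. A given path in the subgraph is fully oriented with probability at least $1-r\xi\ge1/2$.

A fully oriented path follows the arrows for some number $j$ of steps, and goes against them afterwards. Either the path or its reverse has $j\ge r/2$. From a given start, at most $\sum_{j\ge r/2}S_{r-j}\le Cq^{r/2}$ paths have this property. Summing $\mu$ over the start and bounding the other end by $\alpha$ gives $C\alpha q^{r/2}$. Now average over the matching. ∎

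**Lemma 5.** *Let $\pi:X\to V$ be any random bijection. Put $\alpha_x=\max_v\Pr(\pi x=v)+n^{-1/8}$, and let $\alpha$ be the average of the $\alpha_x$. For $1\le\ell\le L$, put $F(x,y)=\Pr((\pi x,\pi y)\in D_\ell)$. Then every $Y\subset X^2$ satisfies*
$$\sum_{(x,y)\in Y}F(x,y)\le C\alpha^{2/3}|Y|^{2/3}(nq^\ell)^{1/3}+C|Y|^{1/2}\big(nq^{(1-\beta)\ell}\big)^{1/2}.$$

*Proof.* Let $\pi'$ be an independent copy of $\pi$. Then $F(x,y)^2$ is the probability that $(x,y)$ is common.

For an aligned pair, the two paths have $s$ and $s'$ edges before the trunk, and $t$ and $t'$ edges after it. If the trunk has length $\tau$, then
$$s+t=s'+t'=\ell-\tau\le2R.\tag{4}$$
The two initial pieces form a path of length $r=s+s'$ from $\pi x$ to $\pi'x$. The two final pieces form a path of length $r'=t+t'$ from $\pi y$ to $\pi'y$.

Call $(s,s')$ the *type* at $x$, and write $j=\min\{s,s'\}$ and $h=|s-s'|$, so that $r=2j+h$. Fix $\theta>0$. A type is *near* for $x$ if $\alpha_xq^{j+h/4}\le\theta$, and *far* otherwise. Use the same terms for $(t,t')$ at $y$.

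*Near types.* Condition on $\pi$, with $(\pi x,\pi y)\in D_\ell$. The type $(s,s')$ confines $\pi'x$ to at most $S_{s'}$ vertices. By symmetry between $\pi$ and $\pi'$, the pair is aligned with this type with probability at most $F(x,y)\alpha_xS_j$. Also
$$\sum_{\text{near}}\alpha_xS_j\le C\sum_{h\ge0}\theta q^{-h/4}\le C\theta .$$
The same argument applies at $y$. Let $B(x,y)$ be the probability that the pair is either common but not aligned, or aligned and far at both ends. We obtain $F^2\le C\theta F+B$, and hence
$$F\le C\theta+\sqrt B.\tag{5}$$

*Far types.* Fix $\pi,\pi'$. Let $\phi_{s,s'}(v)$ count the choices of an $x$ for which $(s,s')$ is far, together with a path of length $s+s'$ from $\pi x$ to $\pi'x$ that is at $v$ after $s$ steps. The path determines $x$, so $\phi_{s,s'}\le S_{s+s'}$ pointwise.

By Lemma 1(d), the number of aligned pairs with far types $(s,s')$ and $(t,t')$ is at most
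$$\langle\phi_{s,s'},N_\tau\phi_{t,t'}\rangle\le\frac{S_\tau}n\|\phi_{s,s'}\|_1\|\phi_{t,t'}\|_1+Cq^{3\tau/4}nS_rS_{r'}.$$
By (4), $\tau=\ell-(r+r')/2$ and $r+r'\le4R\le\ell/10$. Summed over the at most $(2R+1)^4$ pairs of types, the second terms give at most $Cnq^{0.9\ell}$. The first terms give at most
$$\frac{2q^\ell}n\Big(\sum_xg_x\Big)^2,\qquad\text{where}\quad g_x=\sum_{\substack{(s,s')\text{ far for }x\\ s,s'\le2R}}q^{-r/2}\chi_r(\pi x,\pi'x).$$

Now let $\pi,\pi'$ be random again. Minkowski's inequality and Lemma 4 give
$$(\mathbb Eg_x^2)^{1/2}\le C\alpha_x^{1/2}\sum_{\text{far}}q^{-j/2-h/4}\le C\alpha_x^{1/2}\Big(\frac{\alpha_x}\theta\Big)^{1/2}\sum_{h\ge0}q^{-h/8}\le\frac{C\alpha_x}{\sqrt\theta}.$$
The middle step sums over $j$, using $q^j>(\theta/\alpha_x)q^{-h/4}$. A second use of Minkowski's inequality gives $\mathbb E(\sum_xg_x)^2\le Cn^2\alpha^2/\theta$. Together with Lemma 3,
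$$\sum_{x,y}B(x,y)\le Cnq^\ell\alpha^2/\theta+Cnq^{(1-\beta)\ell}.$$

Sum (5) over a nonempty $Y$, and apply the Cauchy–Schwarz inequality. The choice $\theta=\alpha^{2/3}(nq^\ell/|Y|)^{1/3}$ gives the lemma. ∎

### A.4 Proof of Theorem 1

*Inequality (1).* Condition on $G_a$. Then $Q$ is fixed, and Lemma 5 applies to the conditional law of $\pi$. The resulting $\alpha$ satisfies $\mathbb E\alpha=a+n^{-1/8}$.

For $\lambda>0$, let $Y_\lambda=\{(x,y):Q(x,y)>\lambda\}$. Let $M_\lambda$ be the largest $q^\ell$ with $\ell\in I$ and $f(\ell)>\lambda$, or zero if there is none. Then
$$\int_0^\infty|Y_\lambda|\,d\lambda=n,\qquad\int_0^\infty M_\lambda\,d\lambda\le\sum_\ell q^\ell f(\ell)\le1 .$$
We also have
$$\sum_{x,y}\min\{Q(x,y),P^\circ(\pi x,\pi y)\}=\int_0^\infty\sum_{\ell\in I:\,f(\ell)>\lambda}\#\{(x,y)\in Y_\lambda:(\pi x,\pi y)\in D_\ell\}\,d\lambda .$$
Apply Lemma 5 and sum the geometric series in $\ell$, using $\ell\ge\zeta w/2$. The conditional expectation of the right side is at most
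$$C\int_0^\infty\Big(\alpha^{2/3}|Y_\lambda|^{2/3}(nM_\lambda)^{1/3}+e^{-cw}|Y_\lambda|^{1/2}(nM_\lambda)^{1/2}\Big)d\lambda .$$
By Hölder's inequality, this is at most $Cn(\alpha^{2/3}+e^{-cw})$. By Lemma 2, replacing $P^\circ$ by $P$ adds at most $Cne^{-cw}$. Averaging over $G_a$ with Jensen's inequality proves (1).

*Inequality (2).* Let $\pi,\pi'$ be conditionally independent copies given $G_a$. Let $M$ be the fraction of $x$ with $\pi x\ne\pi'x$, and put
$$\Delta=\frac1n\sum_{x,y}|P(\pi x,\pi y)-P(\pi'x,\pi'y)|.$$
The definition of $a$ gives $\mathbb EM\ge1-a$. The triangle inequality through $Q$ gives $\mathbb E\Delta\le4(1-u)$. It therefore suffices to prove, for all $\pi,\pi'$, that
$$\Delta\ge M/24-Ce^{-cw}.\tag{6}$$

Identify $X$ with $V$ through $\pi$, write $\sigma$ for $\pi'$, and fix $\ell\in I$. At a vertex $x$ moved by $\sigma$, call an edge *direct* if it begins a path of length at most $4R$ from $x$ to $\sigma x$. By Lemma 1(b), all but $\sqrt n$ moved vertices have at most one direct edge.

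Among the non-backtracking walks of length $\ell$, let $O$ be those that start at a moved vertex along an edge that is not direct. Let $O'$ be those that end at a moved vertex along an edge that is direct for it. Then
$$|O|\ge(Mn-\sqrt n)q^\ell,\qquad|O'|\le(Mn+d\sqrt n)q^{\ell-1}.$$

Suppose that the path from $x$ to $y$ of an aligned pair lies in $O$. Then $s=0<s'$, so (4) gives $t>0$, and the path lies in $O'$. Hence at least $\frac12Mnq^\ell-C\sqrt n\,q^\ell$ walks are not paths of aligned pairs.

By Lemmas 1(a) and 3, $\sigma$ therefore maps at least $nS_\ell(M/4-Ce^{-cw})$ pairs of $D_\ell$ outside $D_\ell$. For each of them, $P^\circ$ changes by at least $f(\ell)/6$. This follows from Lemma 2, since $f$ vanishes on one parity class. Summing over $\ell\in I$ and using the other estimates of Lemma 2 proves (6). ∎

### A.5 Proof of Theorem 2

*The secret.* If $d$ is even, Petersen's theorem splits $G$ into $d/2$ two-factors. If $d$ is odd, then $n$ is even, and we first remove a perfect matching taken from a Hamilton cycle. Orienting the cycles of each two-factor gives a permutation of $V$.

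We obtain a right action on $V$ of the free group of rank $\lfloor d/2\rfloor$, or of its free product with $\mathbb Z/2$ when $d$ is odd. Call this group $\Gamma$. Its Cayley graph is the $d$-regular tree, and reduced words correspond to non-backtracking walks in $G$. Writing $|\omega|$ for word length,
$$P(x,y)=\sum_{\omega:\,x\omega=y}f(|\omega|).$$

Let $i\ge1$ be least with $2q^{-3i}\le a$, so that $q^{-2i}\ge ca^{2/3}$. For $c'$ small and $w_0$ large, we have $2i<\zeta w/2$, $3i\le\frac15\log_qn$ and $\sum_{\ell\in I}S_\ell f(\ell)\ge1/2$.

Take $X=V$ and $\pi x=xg$, where $g$ is uniform among the elements of length $3i$. In both constructions, $G_a$ is independent of $g$. By Lemma 1(b), the accuracy is at most $1/S_{3i}+n^{-1/2}\le a$.

Write $g=bh$ with $|b|=2i$ and $|h|=i$. For $z\in\Gamma$ and $\omega=bzb^{-1}$, the element $g^{-1}\omega g=h^{-1}zh$ has length at most $|z|+2i$, with the same parity. Lemma 2 gives
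$$f(|g^{-1}\omega g|)\ge f(|z|+2i).\tag{7}$$
Also, for all $x,y$,
$$P(xg,yg)=\sum_{\omega:\,x\omega=y}f(|g^{-1}\omega g|).\tag{8}$$

*Part (a).* Put $\Lambda=\sum_{z\in\Gamma}f(|z|+2i)$. Since $q^{2i}\le S_{k+2i}/S_k\le2q^{2i}$ for all $k$, we have $\frac14q^{-2i}\le\Lambda\le q^{-2i}$.

Let $\nu$ be the law of $\tilde bz\tilde b^{-1}$, where $\tilde b$ is uniform of length $2i$ and, independently, $z$ has probability $f(|z|+2i)/\Lambda$. Then
$$\nu(bzb^{-1})\ge\frac{f(|z|+2i)}{\Lambda S_{2i}}\ge\tfrac12f(|z|+2i).\tag{9}$$

The matrix $A(x,y)=\sum_{\omega:\,x\omega=y}\nu(\omega)$ is symmetric and stochastic. Publish the graph with weight matrix
$$T_a=(1-1/w)\,\mathrm{Id}+A/w.$$
Entrywise, $Q\ge(1-1/w)^{w-1}A\ge A/e$. A minimum of sums is at least the sum of the minima. So (7), (8) and (9) give, for every $x$ and $g$,
$$\sum_y\min\{Q(x,y),P(xg,yg)\}\ge\sum_{z\in\Gamma}\frac{f(|z|+2i)}{2e}\ge\frac{q^{-2i}}{8e}.$$
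This proves (a).

*Part (b).* Choose $\ell\in I$ with $S_\ell f(\ell)\ge1/(2w)$, and put $k=\ell-2i\ge1$. Let
$$\Omega=\{\tilde bz\tilde b^{-1}:|\tilde b|=2i,\ |z|=k\},$$
so that $|\Omega|\le2S_\ell$.

Assign roles to the pseudonyms by a uniformly random ordering. There are $\lfloor n/2\rfloor$ *targets*, and $\lfloor n/(2w+4)\rfloor$ disjoint gadgets. A gadget consists of a center adjacent to $w$ leaves and to one *relay*. Its *source* $x$ is the center if $w$ is even, and a designated leaf if $w$ is odd. Join its relay to every target in $x\Omega$. This defines a simple graph $G_a$.

A walk from a source $x$ stays on the center and leaves, and is at the center at time $w-2$, with probability at least $(w/(w+1))^{w/2}\ge1/2$. It then moves to the relay with probability $1/(w+1)$. It next moves to any given target $y\in x\Omega$ with probability at least $1/(2S_\ell+1)$. Hence $Q(x,y)\ge c/(wS_\ell)$.

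Fix $g=bh$. At least $|D_k|\ge nS_k/2$ pairs $x\ne y$ satisfy $y=xbzb^{-1}$ for some $z$ of length $k$. For each of them, (7) and (8) give $P(xg,yg)\ge f(\ell)\ge1/(2wS_\ell)$. Each has $x$ a source and $y$ a target with probability at least $c/w$. Therefore
$$u\ge\frac1n\cdot\frac{nS_k}2\cdot\frac cw\cdot\frac c{wS_\ell}\ge cw^{-2}q^{-2i}\ge cw^{-2}a^{2/3}.$$
Decreasing $c'$ if necessary completes the proof. ∎
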